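\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A uniform-in-time bridge from spikes to firing rates for finite heterogeneous networks of tonic neurons with slow synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact macroscopic equations are known for infinite populations of theta neurons. For general neuron models, a description of the population by firing rates alone rests on the assumption that the neurons fire asynchronously. We prove this assumption for finite, noise-free, all-to-all networks with slow synapses. The neurons may be smooth models of any dimension, provided that they start near their limit cycles and keep firing tonically. Within a population they differ in one parameter, which changes the firing rate monotonically. Suppose that the $N$ values of this parameter are at least $\Delta/N$ apart, and that the synaptic rate $\ve$ is at most a small constant times $\Delta$. Then population averages are functions of the filtered synaptic variables, and these variables obey a closed differential equation, up to time-averaged squared errors of order $1/N+\ve^m+\exp(-c(\Delta/\ve)^{1/3})$, with $m$ arbitrary. The bound holds for all initial phases and for unlimited time, whether the mean field is steady, oscillatory or chaotic. The term $1/N$ is optimal. So is the scale $\Delta\sim\ve$: an inhibitory theta network can stay synchronized forever when its heterogeneity is a small multiple of $\ve$. The main tool is a large sieve inequality for oscillators with drifting frequencies and an arbitrary common input.
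\end{abstract}

\section{Lead Paragraph}

A firing rate model describes a population of neurons by one number. This can be a full account of the population only if the spikes do not line up, because a synchronized population has rhythms that one slowly varying number cannot record. Simulations have long suggested that slow synapses and differences between cells keep spikes apart. This is hard to prove for a finite network without noise. Such a network has no single asynchronous state to converge to, its phases can realign by accident, and it has unlimited time in which to amplify an accident. The present study shows that the amplification does not occur in populations of regularly firing neurons whose frequencies are spread widely enough, compared with the rate of synaptic decay. On average over time, these populations follow a closed system with one equation per population, without any special form being required of the neuron model.

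\section{Introduction}

There are two established routes from spiking neurons to population equations. The Ott--Antonsen ansatz \cite{OA} gives equations that also describe synchrony, but it needs infinitely many neurons of a special type \cite{Laing,MPR}. Averaging over slow synapses \cite{Erm} applies to general models and finite networks, but it determines only the synaptic variables, and only to leading order. It does not tell us whether the spikes synchronize, or what the mean voltage does.

Park and Ermentrout \cite{PE} asked how to recover this missing information for finite populations of general oscillators. With $\ve$ the synaptic rate, they formally derived phase equations on times of order $1/\ve$, assuming that the heterogeneity and the excursions of the mean field are both of order $\ve$. We take up their question for heterogeneity ranging from a large multiple of $\ve$ up to order one, for mean field motion of any amplitude within the range of tonic firing, and for all time.

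Consider $P$ populations of $N$ neurons,
\begin{align}
\frac{d\x^k_i}{dt}&=\F^k(\x^k_i,s,\eta^k_i),\label{eq:x}\\
\mu^k\frac{ds^k}{dt}&=\ve\,[-s^k+\nu^k],\qquad \nu^k=\frac1N\sum_{i=1}^N\sum_j\delta(t-t^k_{i,j}),\label{eq:s}
\end{align}
where $k=1,\dots,P$, $\x_i^k\in\R^{n_k}$, $s=(s^1,\dots,s^P)$ and $\mu^k>0$. The spike times $t^k_{i,j}>0$ are the upward zero crossings of $V^k(\x_i^k)$. The functions $\F^k$ and $V^k$ are $C^\infty$. The dependence of $\F^k$ on $s$ is not weak, and may be excitatory or inhibitory, through currents or conductances. The real number $\eta_i^k$ distinguishes the neurons of a population. We fix a compact set $S\subset\R^P$ and a compact interval $\Lambda$, and make three assumptions.

\begin{itemize}
\item[(A1)] \emph{Tonic firing.} For $(s,\eta)$ in a neighborhood of $S\times\Lambda$, the equation $\dot\x=\F^k(\x,s,\eta)$ has an exponentially stable limit cycle that depends smoothly on $(s,\eta)$. On this cycle $V^k$ has exactly two zeros, both transversal. We write $\omega^k(s,\eta)$ for the frequency and $\Phi^k(\theta,s,\eta)$ for the cycle, where $\theta\in\R/\mathbb Z$, $\dot\theta=\omega^k$, and the spike is at $\theta=0$.
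\item[(A2)] \emph{The parameter changes the frequency.} $\partial_\eta\omega^k\ne0$ on $S\times\Lambda$.
\item[(A3)] \emph{The parameters are spread out.} All $\eta_i^k$ lie in $\Lambda$. There are $\Delta\in(0,1]$ and $M\ge1$ such that, in each population, any interval of length $\ell$ contains a fraction at most $\ell/\Delta+1/M$ of the $\eta_i^k$.
\end{itemize}

If the parameters are at least $\Delta/N$ apart, then (A3) holds with $M=N$. If they are sampled independently from a density bounded by $1/(2\Delta)$, then by Chernoff's bound it holds with $M$ of order $N/\log N$, with probability tending to one. When $\eta$ is an applied current, (A2) says that the frequency--current curve has nonzero slope. The classical mean field equation is $\dot{\bar s}=\ve G_0(\bar s)$, where $\mu^kG_0^k(u)=-u^k+N^{-1}\sum_i\omega^k(u,\eta_i^k)$.

We call a solution \emph{admissible} if $s(t)\in S$ for all $t\ge0$ and each $\x_i^k(0)$ lies within a fixed distance $\delta_0$ of the cycle for $(s(0),\eta_i^k)$. Nothing is assumed about the initial phases. Proposition \ref{prop:trap} shows that the condition on $s(t)$ is automatic for solutions that start well inside a trapping region of the mean field.

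\begin{theorem}\label{thm}
Assume (A1)--(A3) and fix an integer $m\ge1$. There are constants $c,C,\delta_0>0$, and corrected cycles and frequencies $\Phi^k_\ve=\Phi^k+O(\ve)$ and $\omega^k_\ve=\omega^k+O(\ve)$, such that the following holds whenever $0<\ve\le c\Delta$. Put
\[
\bar\omega_\ve^k(u)=\frac1N\sum_i\omega^k_\ve(u,\eta_i^k),\qquad
G_\ve^k(u)=\frac{-u^k+\bar\omega^k_\ve(u)}{\mu^k},\qquad
\E=\frac1M+\ve^m+e^{-c(\Delta/\ve)^{1/3}}.
\]
Given an admissible solution, define the filtered synaptic variables $u$ and the residual $R$ by
\begin{equation}\label{eq:u}
\dot u=\ve G_\ve(u)+R,\qquad \dot R=-R+s-u,\qquad u(0)=s(0),\quad R(0)=0.
\end{equation}
Then $|s-u|\le C\ve$ at all times, and for all $t_0\ge C\log(1/\ve)$ and $T>0$,
\begin{equation}\label{eq:closure}
\frac1T\int_{t_0}^{t_0+T}\Big|\frac1\ve\frac{du}{dt}-G_\ve(u)\Big|^2dt\le C\Big(\E+\frac1{\Delta T}\Big).
\end{equation}
Moreover, for each $k$, each smooth function $\varphi$ on $\R^{n_k}$, and all weights $|a_i|\le1$,
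\begin{equation}\label{eq:async}
\frac1T\int_{t_0}^{t_0+T}\Big|\frac1N\sum_i a_i\Big[\varphi(\x_i^k(t))-\int_0^1\varphi\big(\Phi^k_\ve(\theta,u(t),\eta_i^k)\big)\,d\theta\Big]\Big|^2dt\le C_\varphi\Big(\E+\frac1{\Delta T}\Big).
\end{equation}
The constants do not depend on $N$, $M$, $\Delta$, $\ve$, the $\eta_i^k$, the weights or the solution. The functions $\Phi_\ve^k$ and $\omega_\ve^k$ are polynomials in $\ve$, computed from the model and the $\eta_i^k$ alone.
\end{theorem}

Equation \eqref{eq:closure} says that $u$ follows a closed $P$-dimensional system. Equation \eqref{eq:async} says that population averages behave as if the neurons were spread uniformly around their cycles. Since the weights are arbitrary, it also excludes large synchronized subgroups whose signals cancel in the total. If $M=N$ and $\Delta\ge\ve\log^4(1/\ve)$, then $\E\le C(1/N+\ve^m)$. To all orders in $\ve$, the fluctuations then have the order that they would have for independent neurons.

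The proof treats the network as a feedback loop. We first absorb the slow motion of the synapses into the definition of phase. What remains is a small ripple, common to all neurons. Next we show that the coherence produced in a heterogeneous population by \emph{any} common input is bounded in $L^2$, over a time window of length $T$, with a gain of order $\Delta^{-1}$ times a power of $\log(\Delta T)$. This bound is nonlinear and does not depend on the phases at the start of the window. Finally, the synapses turn coherence back into ripple with a gain of order $\ve$. The gain around the loop is therefore less than one on very long windows, and we apply the resulting estimate to one window after another.

\section{Derivation of the Closed Rate Model}

We drop the index $k$ when discussing a single population, and write $\Av_i=N^{-1}\sum_i$, $\mu=\operatorname{diag}(\mu^k)$, $e(\theta)=e^{2\pi\mathrm i\theta}$ and $\beta=\ve^{m+3}$. Fix a compact neighborhood $S'$ of $S$ and a compact interval $\Lambda'$ containing $\Lambda$ in its interior, such that (A1) and (A2) hold for $S'\times\Lambda'$. Constants may change from line to line, and are uniform in the sense of Theorem \ref{thm}. Since $\Delta\le1$, the condition $\ve\le c\Delta$ makes $\ve$ small.

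\subsection{Slowly Modulated Limit Cycles}

Let $\z(\theta,u,\eta)$ be the infinitesimal phase response curve, normalized by $\z\cdot\partial_\theta\Phi=1$.

\begin{lemma}\label{lem:series}
For each population there are polynomials in $\ve$, denoted $\Phi_\ve(\theta,u,\eta)$, $\z_\ve(\theta,u,\eta)$ and $\omega_\ve(u,\eta)$, with constant terms $\Phi$, $\z$ and $\omega$, such that
\begin{equation}\label{eq:series}
\begin{aligned}
D\Phi_\ve&=\F(\Phi_\ve,u,\eta)+O(\beta),& V(\Phi_\ve(0,u,\eta))&=O(\beta),\\
D\z_\ve&=-\F_\x(\Phi_\ve,u,\eta)^T\z_\ve+O(\beta),\quad& \z_\ve\cdot\partial_\theta\Phi_\ve&=1+O(\beta),
\end{aligned}
\end{equation}
where $D=\omega_\ve\partial_\theta+\ve G_\ve(u)\cdot\nabla_u$. Their coefficients are $1$-periodic in $\theta$, and each of their derivatives is bounded on $S'\times\Lambda'$, uniformly in $N$ and the $\eta_i$.
\end{lemma}

The proof is a recursion based on the Fredholm alternative, and is given in Appendix \ref{app}. The first correction to the frequency is $-\ve\int_0^1\z\cdot(\partial_u\Phi\,G_0)\,d\theta$, the familiar geometric phase of a modulated oscillator \cite{KK,KSN}.

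\subsection{Phase Equations}

Let $h=s-u$ be the ripple, and put $q=|R|+|h|^2/\ve$. Equations \eqref{eq:s} and \eqref{eq:u} give
\begin{equation}\label{eq:hR}
\dot h=-R+\ve\mu^{-1}\big(\nu-\bar\omega_\ve(u)-h\big),\qquad \dot R=h-R.
\end{equation}
Thus $\ddot R+\dot R+R=\ve\mu^{-1}(\nu-\bar\omega_\ve(u)-h)$. With all signals set to zero for $t<0$,
\begin{equation}\label{eq:K}
R=\ve\mu^{-1}K*\big(\nu-\bar\omega_\ve(u)-h\big),\qquad K(t)=\tfrac2{\sqrt3}\,e^{-t/2}\sin\big(\tfrac{\sqrt3}2t\big)\mathbf 1_{t\ge0}.
\end{equation}

\begin{lemma}\label{lem:phase}
If $\delta_0$ and $\ve$ are small, every admissible solution satisfies $|h|+|R|\le C\ve$. There are a constant $\kappa>0$, real phases $\theta_i$ with $1/C\le\dot\theta_i\le C$, and vectors $r_i$ with $|r_i|\le C(e^{-\kappa t}+\ve)$, such that
\begin{gather}
\x_i=\Phi_\ve(\theta_i,u,\eta_i)+O(|r_i|+|R|),\label{eq:xi}\\
\dot\theta_i=\omega_\ve(u,\eta_i)+v(\theta_i,\eta_i,t)+\gamma_i(t),\qquad|\gamma_i|\le C(|r_i|^2+|r_i|q+\beta),\label{eq:theta}\\
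|r_i(t)|\le Ce^{-\kappa(t-t')}|r_i(t')|+C\int_{t'}^te^{-\kappa(t-\sigma)}(q(\sigma)+\beta)\,d\sigma\qquad(0\le t'\le t).\label{eq:r}
\end{gather}
The function $v(\theta,\eta,t)$ is common to the population, $1$-periodic in $\theta$, and defined for $\eta\in\Lambda'$. It is $O(q(t))$, as is each of its derivatives in $(\theta,\eta)$. Each neuron spikes once per revolution, at a time when $\operatorname{dist}(\theta_i,\mathbb Z)\le C(|r_i|+|R|+\beta)$.
\end{lemma}

\begin{proof}
Fix a small $\delta_1$. We work on a time interval $[0,t_1]$ on which $|h|+|R|\le\delta_1$ and each $\x_i$ is within $\delta_1$ of the cycle for $(u,\eta_i)$, and show that these bounds improve.

\emph{Removing the linear effect of the ripple.} Put $\y=\x-\F_s(\x,u,\eta)R$, which is an invertible change of variables for small $R$. By \eqref{eq:hR},
\[
\dot\y=\F(\x,u+h,\eta)-\F_s(\x,u,\eta)(h-R)-\Big(\frac d{dt}\F_s(\x,u,\eta)\Big)R=\F(\y,u,\eta)+\mathbf p,
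\]
where $\mathbf p$ is a smooth function of $(\y,u,\eta,h,R)$. At $R=0$ it equals $\F(\y,u+h,\eta)-\F(\y,u,\eta)-\F_sh$. Hence $\mathbf p$ and its derivatives in $(\y,\eta)$ are $O(|R|+|h|^2)$.

\emph{Phase and amplitude.} By the implicit function theorem, a point $\y$ near the cycle has a unique representation
\[
\y=\Phi_\ve(\theta,u,\eta)+r,\qquad \z_\ve(\theta,u,\eta)\cdot r=0,
\]
with $r$ small. The function $\theta=\Theta(\y,u,\eta)$ is smooth, with uniformly bounded derivatives. Consider first the motion $\dot\y=\F(\y,u,\eta)$, $\dot u=\ve G_\ve(u)$, and write $\dot\theta=\omega_\ve+\gamma$. Then \eqref{eq:series} gives $\dot r=\F_\x r-\gamma\,\partial_\theta\Phi_\ve+O(|r|^2+\beta)$. Differentiating $\z_\ve\cdot r=0$ yields
\[
0=(D\z_\ve+\F_\x^T\z_\ve)\cdot r-\gamma\,(\z_\ve\cdot\partial_\theta\Phi_\ve-\partial_\theta\z_\ve\cdot r)+O(|r|^2+\beta),
\]
so $\gamma=O(|r|^2+\beta)$. In the true motion, $\dot\theta$ has the additional term $\Theta_\y\mathbf p+\Theta_uR$. Let $v$ be its value at $\y=\Phi_\ve(\theta,u(t),\eta)$. The difference between the two is $O(|r|q)$. This proves \eqref{eq:xi}, \eqref{eq:theta} and the bounds on $v$. It also shows that $\dot\theta=\omega+O(\delta_1+\ve)$ and
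\begin{equation}\label{eq:rdot}
\dot r=\F_\x(\Phi_\ve,u,\eta)\,r+O(|r|^2+|R|+|h|^2+\beta).
\end{equation}

\emph{Spikes.} We have $V(\x_i)=V(\Phi(\theta_i,u,\eta_i))+O(\delta_1+\ve)$. By (A1), $V(\x_i)$ can vanish only when $\theta_i$ lies in a short arc around one of the two zeros of $V\circ\Phi$. It has opposite signs at the ends of each arc, and its time derivative $\nabla V\cdot\F$ has a fixed sign inside. So there is one spike per revolution, near $\theta_i=0$. The stated bound on its position follows from \eqref{eq:xi}, transversality, and $V(\Phi_\ve(0,u,\eta))=O(\beta)$. In particular $\nu$ has bounded mass on unit time intervals. Now \eqref{eq:K} and $h=\dot R+R$ give $|h|+|R|\le C\ve$, and so $q\le C\ve$.

\emph{Contraction.} Let $\mathcal X(t)$ be the fundamental matrix of the linearization along the cycle, started at phase $\theta$ with $(u,\eta)$ frozen. Let $\Pi=I-\partial_\theta\Phi\,\z^T$ be the projection onto the stable directions. Choose $t_2$ so that $|\mathcal X(t_2)\Pi\xi|^2\le\frac12|\Pi\xi|^2$ for all $\theta,u,\eta,\xi$, and put $Q(\xi)=\int_0^{t_2}|\mathcal X(t)\Pi\xi|^2dt$. This form is smooth in $(\theta,u,\eta)$ and comparable to $|\Pi\xi|^2$. Its derivative along the frozen linear flow is at most $-\frac12|\Pi\xi|^2$. Since $\Pi r=r+O(\ve|r|)$, Equation \eqref{eq:rdot} gives
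\[
\frac d{dt}Q(r)\le-\Big(\frac12-C(\delta_1+\ve)\Big)|r|^2+C|r|(q+\beta).
\]
This proves \eqref{eq:r}, and hence $|r_i|\le C(\delta_0e^{-\kappa t}+\ve)$.

If $\delta_0$ and $\ve$ are small compared with $\delta_1$, the bounds assumed at the outset now hold with $\delta_1/2$. The only jumps are those of $h$, which are $O(\ve)$, so the bounds persist for all time.
\end{proof}

\subsection{Response of a Heterogeneous Population}\label{sec:sieve}

This subsection does not use the network equations. Let $L\ge1$ be an integer with $2^{L-1}\le M$, and let $J=[t_0,t_0+T_*]$, where $T_*=2^{L-1}/\Delta$. We write $\|\cdot\|$ for the norm of $L^2(J)$. Let $w(\eta,t)$ be a bounded measurable real function on $\Lambda'\times J$. Assume that its first three $\eta$-derivatives are bounded, and that $\partial_\eta w$ has one sign and is bounded away from zero. The constants below depend only on these bounds and on $\Lambda,\Lambda'$. Put $\Psi(\eta,t)=\int_{t_0}^tw(\eta,\sigma)\,d\sigma$.

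We begin with a linear estimate, which adapts Gallagher's proof of the large sieve \cite{Gal} to drifting frequencies.

\begin{lemma}\label{lem:linear}
Under (A3), for every integer $n\ne0$ and every $g\in L^2(J)$,
\[
\Av_i\Big|\int_Jg(t)\,e(n\Psi(\eta_i,t))\,dt\Big|^2\le\frac C\Delta\|g\|^2.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a smooth cutoff supported in the interior of $\Lambda'$ and equal to $1$ on $\Lambda$. Put $\tilde g(\eta)=\zeta(\eta)\int_Jg\,e(n\Psi)\,dt$. The integral $\int|\tilde g|^2d\eta$ is a quadratic form in $g$ with kernel
\[
\int\zeta(\eta)^2\,e\big(n[\Psi(\eta,t)-\Psi(\eta,t')]\big)\,d\eta .
\]
The quotient $[\Psi(\eta,t)-\Psi(\eta,t')]/(t-t')$ is a time average of $w$, so it inherits the bounds on the $\eta$-derivatives of $w$. Two integrations by parts bound the kernel by $C(1+|n||t-t'|)^{-2}$. Therefore $\int|\tilde g|^2\le C\|g\|^2/|n|$.

Let $\ell=1/(1+|n|T_*)$. The derivative $\tilde g'$ has the same form as $\tilde g$, with $\zeta$ replaced by $\zeta'+2\pi\mathrm in\zeta\,\partial_\eta\Psi$. This amplitude has $C^2$ norm $O(1/\ell)$ in $\eta$, so the same argument gives $\int|\tilde g'|^2\le C\ell^{-2}\|g\|^2/|n|$.

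Divide the line into cells of length $\ell$. On a cell, $\sup|\tilde g|^2$ is at most the integral of $\ell^{-1}|\tilde g|^2+2|\tilde g\tilde g'|$ over that cell. By (A3),
\[
\Av_i|\tilde g(\eta_i)|^2\le\Big(\frac\ell\Delta+\frac1M\Big)\frac{C\|g\|^2}{\ell|n|}\le C\Big(\frac1\Delta+\frac{1+T_*}M\Big)\|g\|^2\le\frac C\Delta\|g\|^2.\qedhere
\]
\end{proof}

The next lemma is the central step. It places no smallness condition on the input, and individual neurons may be entrained by it.

\begin{lemma}\label{lem:sieve}
Assume (A3), and suppose that on $J$
\[
\dot\theta_i=w(\eta_i,t)+v(\theta_i,\eta_i,t)+\gamma_i(t),
\]
where $v$ is $1$-periodic with mean zero in $\theta$, and its derivatives in $(\theta,\eta)$ of orders $0$ to $6$ are bounded by $q(t)$ for $\eta\in\Lambda'$. Put
\[
X=\Delta^{-1/2}\|q\|+\max_i\Big(\int_J|\gamma_i|\Big)^{1/2}.
\]
Let $|a_i|\le1$, and let $b(\eta,t)$ be measurable with $\|b(\cdot,t)\|_{C^2(\Lambda')}\le1$. Then for every integer $n\ne0$,
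\begin{equation}\label{eq:sieve}
\big\|\Av_i\,a_i\,b(\eta_i,t)\,e(n\theta_i(t))\big\|\le C\Delta^{-1/2}\big(1+|n|L^2X\big).
\end{equation}
\end{lemma}

\begin{proof}
Multiply by $\zeta$ and expand in the Fourier modes $E_l(\eta)$ of $\Lambda'$, where $|E_l|=1$. For $\eta\in\Lambda$ this gives $b=\sum_lb_l(t)E_l(\eta)$ with $|b_l|\le C(1+|l|)^{-2}$. Since $E_l(\eta_i)$ can be absorbed into the complex weight $a_i$, it suffices to treat $b=1$. In the same way,
\[
v=\sum_{p\ne0}\sum_lv_{pl}(t)E_l(\eta)e(p\theta),\qquad|v_{pl}(t)|\le Cq(t)\,p^{-4}(1+|l|)^{-2}.
\]

\emph{Dyadic notation.} Let $\mathcal D$ consist of the intervals obtained by bisecting $J$ between $0$ and $L-1$ times. There are $L$ generations. The intervals of the last one have length $1/\Delta$, and we call them leaves. For a function $\xi$ on $\mathcal D$, put
\[
[\xi]_I^2=\sum_{I'\in\mathcal D,\ I'\subseteq I}\xi(I')^2.
\]
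Fix a neuron $i$, suppress its index, and let $\psi=\theta-\Psi$. For $I\in\mathcal D$ with endpoints $I^-<I^+$, and $g\in L^2(J)$, define
\[
\begin{aligned}
d(I)&=\min\{1,|\psi(I^+)-\psi(I^-)|\},&Y_{g,n}(I)&=\Big|\int_Ig\,e(n\Psi)\Big|&&\text{if $I$ is not a leaf},\\
d(I)&=\min\{1,\operatorname{osc}_I\psi\},&Y_{g,n}(I)&=\int_I|g|&&\text{if $I$ is a leaf}.
\end{aligned}
\]
Lemma \ref{lem:linear} applied to $g\mathbf 1_I$, or the Cauchy--Schwarz inequality if $I$ is a leaf, gives
\begin{equation}\label{eq:Y}
\Av_iY_{g,n}(I)^2\le\frac C\Delta\int_I|g|^2,\qquad\text{and so}\qquad\Av_i[Y_{g,n}]_J^2\le\frac{CL}\Delta\|g\|^2.
\end{equation}

\emph{Integrating against the true phase.} Let $\alpha=e(n\psi)$, and let $I'_r$ denote the right half of $I'$. Repeated bisection of $I\in\mathcal D$ gives the identity
\begin{align*}
\int_Ig\,e(n\theta)={}&\alpha(I^-)\int_Ig\,e(n\Psi)
+\sum_{\substack{I'\subseteq I\\ \text{not a leaf}}}\big[\alpha(\operatorname{mid}I')-\alpha(I'^-)\big]\int_{I'_r}g\,e(n\Psi)\\
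&+\sum_{\substack{I'\subseteq I\\ \text{a leaf}}}\int_{I'}\big[\alpha-\alpha(I'^-)\big]\,g\,e(n\Psi).
\end{align*}
The bracket in the first sum is at most $2\pi|n|$ times the value of $d$ on the left half of $I'$. The bracket in the second is at most $2\pi|n|d(I')$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:young}
\Big|\int_Ig\,e(n\theta)\Big|\le Y_{g,n}(I)+4\pi|n|\,[d]_I\,[Y_{g,n}]_I.
\end{equation}

\emph{Bounding the phase displacement.} Put $\xi(I)^2=\sum_{p,l}p^4(1+|l|)^2\,Y_{v_{pl},p}(I)^2$. The functions $v_{pl}$ are the same for all neurons, so \eqref{eq:Y} gives $\Av_i[\xi]_J^2\le CL\|q\|^2/\Delta$. Integrate $\dot\psi=v+\gamma$ over $I$, apply \eqref{eq:young} to each Fourier mode of $v$, and sum over $p,l$ by the Cauchy--Schwarz inequality. We obtain
\[
d(I)\le\min\Big\{1,\ C\xi(I)+C[d]_I[\xi]_I+\int_I|\gamma|\Big\}.
\]
For a leaf this follows directly from $|v|\le\sum|v_{pl}|$. Because $\min\{1,x\}^2\le x$ for $x\geq0$, we may square the inequality without squaring its last two terms:
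\[
d(I)^2\le C\Big(\xi(I)^2+[d]_I[\xi]_I+\int_I|\gamma|\Big).
\]
The sum of $[d]_I[\xi]_I$ over one generation is at most $[d]_J[\xi]_J$. Summing over $\mathcal D$ therefore gives
\[
[d]_J^2\le C\Big([\xi]_J^2+L[d]_J[\xi]_J+L\int_J|\gamma|\Big).
\]
It follows that $[d]_J^2\le C(L^2[\xi]_J^2+L\int_J|\gamma|)$, and hence $\Av_i[d]_J^2\le CL^3X^2$.

\emph{Duality.} Take $I=J$ in \eqref{eq:young} and average over the neurons. By \eqref{eq:Y},
\[
\Big|\int_Jg\,\Av_i\,a_ie(n\theta_i)\Big|\le C\Delta^{-1/2}\|g\|\big(1+|n|\,L^{3/2}X\,L^{1/2}\big).
\]
Since $g$ is arbitrary, this is \eqref{eq:sieve}.
\end{proof}

\subsection{The Spiking Term}

We return to an admissible solution. Let $J$ be as in Section \ref{sec:sieve}, and assume also that $2^{L-1}\le\ve^{-m}$. Then $\beta T_*\le\ve^2$. Take $t_0\ge1+\kappa^{-1}\log(1/\ve)$, so that $|r_i|\le C\ve$ for $t\ge t_0-1$. By \eqref{eq:r}, on $J$ we have $|r_i|\le C\rho$, where
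\[
\rho(t)=\ve e^{-\kappa(t-t_0)}+\beta+\int_{t_0}^te^{-\kappa(t-\sigma)}q(\sigma)\,d\sigma\le C\ve.
\]
The quantity to be estimated is $A=\|R\|+\ve$.

As in \cite{PE}, the spikes enter through the sawtooth $f(\theta)=\frac12-(\theta\bmod1)$. Its Fourier coefficients decay too slowly for Lemma \ref{lem:sieve}, so we use its primitive $B(\theta)=-\sum_{n\ne0}e(n\theta)/(4\pi^2n^2)$. This is the reason for working with $R$ instead of $h$. With $\omega_i(t)=\omega_\ve(u(t),\eta_i)$, define the vectors $W_0,W_1$, with one component per population, by
\[
W_0=\Av_i\frac{B(\theta_i)}{\omega_i},\qquad W_1=\Av_i\frac{\dot\omega_iB(\theta_i)}{\omega_i^2}.
\]

\begin{lemma}\label{lem:spike}
We have $\|q\|+\|\rho\|\le CA$ and $A\le C\ve\,(1+A+\|W_0\|+\|W_1\|)$.
\end{lemma}

\begin{proof}
\emph{The square of the ripple.} Since $\nu^k\ge0$, Equation \eqref{eq:hR} shows that $\ddot R^k\ge-C\ve$ as a measure. So $\dot R^k(t)\le\dot R^k(\sigma)+C\ve\ell$ for $\sigma\in[t,t+\ell]$, and $\dot R^k(t)\ge\dot R^k(\sigma)-C\ve\ell$ for $\sigma\in[t-\ell,t]$. Average these inequalities over $\sigma$ against a smooth bump and integrate by parts. For $0<\ell\le1$ we find
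\[
|\dot R(t)|\le C\Big(\frac{R^*(t)}\ell+\ve\ell\Big),\qquad R^*(t)=\sup_{0<\ell'\le1}\frac1{2\ell'}\int_{t-\ell'}^{t+\ell'}|R|.
\]
Since $|R|\le R^*\le C\ve$, we may choose $\ell$ proportional to $(R^*/\ve)^{1/2}$. This gives $|\dot R|^2\le C\ve R^*$, and hence $q\le CR^*$. The Hardy--Littlewood maximal operator is bounded on $L^2(\R)$ \cite{Stein}, and $|R|\le C\ve$ on the unit intervals adjoining $J$. Thus $\|q\|\le CA$, and then $\|\rho\|\le CA$.

\emph{Reduction to the window.} In \eqref{eq:K}, times before $t_0$ contribute $O(\ve e^{-(t-t_0)/2})$ to $R(t)$. Also $\|K*(\mathbf 1_Jh)\|\le CA$, by $h=\dot R+R$ and an integration by parts. It remains to show, for each population, that
\begin{equation}\label{eq:goal}
\|K*\mathbf 1_J(\nu-\bar\omega_\ve(u))\|\le C(1+A+\|W_0\|+\|W_1\|).
\end{equation}
We call a function an edge term if it is $O(e^{-\operatorname{dist}(t,\partial J)/2})$. Edge terms have bounded norm.

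\emph{Moving the spikes to integer phases.} Let $\tilde\nu=\Av_i\frac d{dt}\lfloor\theta_i\rfloor$ and $b=\rho+|R|$. By Lemma \ref{lem:phase}, a spike at time $\sigma\in J$ lies within $Cb(\sigma)\le C\ve$ of the corresponding jump of $\lfloor\theta_i\rfloor$. For each neuron, at most one such pair straddles each end of $J$. The kernel $K$ is Lipschitz on $\R$, with $|K'(t)|\le Ce^{-|t|/2}$. Writing $\chi(\sigma)=e^{-|t-\sigma|/2}$, we therefore have, up to an edge term,
\[
|K*\mathbf 1_J(\nu-\tilde\nu)|(t)\le C\int_J\chi b\,d\nu.
\]
By \eqref{eq:hR}, $\nu^k=(\mu^k/\ve)\dot h^k+O(1)$. Moreover $|h||\dot b|\le C\ve(q+\rho)$, because $|\dot\rho|\le C(q+\rho)$, $|\dot R|\le|h|+|R|$ and $|h|\le C\ve$. An integration by parts bounds $\int_J\chi b\,d\nu$ by $C\int_J\chi\,(q+\rho)\,d\sigma$ plus an edge term. So $\|K*\mathbf 1_J(\nu-\tilde\nu)\|\le C(1+A)$.

\emph{The sawtooth.} We have $\frac d{dt}\lfloor\theta_i\rfloor=\dot\theta_i+\frac d{dt}f(\theta_i)$, and $\dot\theta_i=\omega_i+O(q+\rho)$ by \eqref{eq:theta}. Hence
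\[
\tilde\nu-\bar\omega_\ve(u)=\frac d{dt}\Av_if(\theta_i)+O(q+\rho),\qquad\Av_if(\theta_i)=\dot W_0+W_1+O(q+\rho).
\]
The kernels $K$ and $K'$ are integrable, and $K''=\delta-K'-K$ is a finite measure. Moving both derivatives onto $K$ produces only edge terms at the boundary. This bounds $\|K*\mathbf 1_J(\tilde\nu-\bar\omega_\ve(u))\|$ by the right side of \eqref{eq:goal}, and completes the proof.
\end{proof}

\subsection{Closing the Loop}

\begin{proof}[Proof of Theorem \ref{thm}]
In \eqref{eq:theta}, subtract from $v$ its mean over $\theta$, and put
\[
w(\eta,t)=\omega_\ve(u(t),\eta)+\int_0^1v(\theta,\eta,t)\,d\theta.
\]
This differs from $\omega(u(t),\eta)$ by $O(\ve)$, together with its $\eta$-derivatives. By (A2) and the continuity of $u$, it satisfies the hypotheses of Section \ref{sec:sieve}. Lemma \ref{lem:spike} gives $\int_J|\gamma_i|\le C(A^2+\beta T_*)\le CA^2$. So Lemma \ref{lem:sieve} applies, with $q$ multiplied by a constant and $X\le C\Delta^{-1/2}A$.

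Expand $B$ in its Fourier series in $W_0$ and $W_1$. The factors $1/\omega_i$ and $\dot\omega_i/\omega_i^2$ are bounded multiples of weights $b(\eta_i,t)$ allowed in Lemma \ref{lem:sieve}. Use \eqref{eq:sieve} for $|n|\le2^L$, and the trivial bound $CT_*^{1/2}\le C\Delta^{-1/2}2^{L/2}$ for larger $|n|$. Then
\[
\|W_0\|+\|W_1\|\le C\Delta^{-1/2}\Big(\sum_{n=1}^{2^L}\frac{1+nL^2X}{n^2}+2^{-L/2}\Big)\le C\Delta^{-1/2}(1+L^3X).
\]
Lemma \ref{lem:spike} now yields
\begin{equation}\label{eq:loop}
A\le C_1\frac\ve{\sqrt\Delta}+C_1\frac\ve\Delta L^3A,
\end{equation}
with $C_1$ independent of $L$. Choose $L$ to be the largest integer such that
\[
2^{L-1}\le\min\{M,\ve^{-m}\}\qquad\text{and}\qquad L^3\le\frac\Delta{2C_1\ve}.
\]
If $c$ is small then $L\ge1$, and by maximality $2^{-L}\le C\E$. Since $A$ is finite, \eqref{eq:loop} gives $A\le2C_1\ve\Delta^{-1/2}$. Thus $\|R/\ve\|^2\le C/\Delta$ and $L^2X\le C$.

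Next, \eqref{eq:xi} gives $\varphi(\x_i)=\varphi(\Phi_\ve(\theta_i,u,\eta_i))+O(\rho+|R|)$, and the error has norm at most $CA$. The $n$th Fourier coefficient of $\varphi(\Phi_\ve(\cdot,u(t),\eta))$ has $C^2$ norm $O(n^{-4})$ in $\eta$. The coefficient with $n=0$ is the term subtracted in \eqref{eq:async}. Summing \eqref{eq:sieve} over $n\ne0$ shows that the integrand of \eqref{eq:async} has integral at most $C_\varphi/\Delta$ over $J$.

These bounds hold on every window of length $T_*$ that starts after time $C\log(1/\ve)$. Cover $[t_0,t_0+T]$ by at most $1+T/T_*$ such windows. Since $1/(\Delta T_*)=2^{1-L}\le C\E$, we obtain \eqref{eq:closure} and \eqref{eq:async}.
\end{proof}

\section{Results}

We first check that the theorem applies near attractors of the mean field. We then express it in terms of measurable signals, and finally examine its sharpness.

\subsection{Attractors of the Mean Field}

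\begin{proposition}\label{prop:trap}
Assume (A1)--(A3), and let $S=\{U\le0\}$ for a smooth function $U$. Suppose that, for some $\lambda>0$, $\nabla U\cdot G_0\le-\lambda$ wherever $-\lambda\le U\le0$. If $\ve$ is small, independently of $N$, then every solution with $U(s(0))\le-\lambda$ whose neurons start within $\delta_0$ of their cycles is admissible.
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem:phase} applies for as long as $s$ stays in $S$. Let $n_i(t)$ count the spikes of neuron $i$, and put
\[
\hat s^k=s^k+\frac\ve{\mu^k}\Av_i\big(\theta^k_i(t)-\theta^k_i(0)-n^k_i(t)\big).
\]
The jumps cancel, so $\hat s$ is continuous. By Lemma \ref{lem:phase}, $|\hat s-s|\le C\ve$ and
\[
d\hat s/dt=\ve\mu^{-1}(-s+\Av_i\dot\theta_i)=\ve G_0(\hat s)+O(\ve^2+\ve e^{-\kappa t}).
\]
Hence $U(\hat s)$ increases by at most $C\ve$ during any time interval that it spends in $[-3\lambda/4,-\lambda/2]$. It starts below this range, so it never reaches $-\lambda/2$. Thus $U(s)\le-\lambda/4$, and a jump of size $O(\ve)$ cannot take $s$ out of $S$.
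\end{proof}

Nothing is required of the dynamics inside $S$. The mean field may oscillate with large amplitude or be chaotic, and the frequencies of different populations may cross or resonate.

\subsection{Population Signals}

Write $\rms{g}^2=\limsup_{T\to\infty}T^{-1}\int_0^T|g|^2dt$, and let $\bar\varphi(t)=\Av_i\varphi(\x^k_i(t))$. For example, $\bar\varphi$ may be the mean voltage of a population.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm}, every admissible solution has the following properties. The constants may also depend on $\varphi$ and on the data named in each part.
\begin{enumerate}
\item[(i)] For a Schwartz function $\chi$, $\rms{\chi*(\nu^k-\bar\omega^k_\ve(u))}^2\le C\E$.
\item[(ii)] If also $\hat\chi$ vanishes near zero, then $\rms{\chi*\nu^k}^2+\rms{\chi*\bar\varphi}^2\le C\E$.
\item[(iii)] Suppose that $S$ is convex and contains a zero $s^*$ of $G_0$, and that for some inner product and some $\lambda>0$, $\langle\xi,G_0'\,\xi\rangle\le-\lambda\langle\xi,\xi\rangle$ on $S$. Then $\rms{\bar\varphi-\varphi^*}^2\le C\E$ for a number $\varphi^*$ that does not depend on the solution.
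\end{enumerate}
\end{corollary}

\begin{proof}
For bounded $g$ we have $\rms{\chi*g}\le\|\chi\|_{L^1}\rms g$, and \eqref{eq:closure} gives $\rms R^2\le C\ve^2\E$. Part (i) follows from $\nu-\bar\omega_\ve(u)=\ve^{-1}\mu(\ddot R+\dot R+R)+\dot R+R$, on moving the derivatives onto $\chi$.

For (ii), write $\chi=\chi_1'$, where $\chi_1$ is of the same type as $\chi$. For smooth $\Xi$,
\[
\chi*\Xi(u)=\ve\,\chi_1*(G_\ve\cdot\nabla\Xi)(u)+\chi_1*(R\cdot\nabla\Xi(u))+o(1)\qquad(t\to\infty).
\]
After $m$ iterations, $\rms{\chi*\Xi(u)}\le C(\ve^m+\rms R)$. Apply this to $\Xi=\bar\omega^k_\ve$ and to $\Xi(u)=\Av_i\int_0^1\varphi(\Phi_\ve(\theta,u,\eta_i))\,d\theta$, and use (i) and \eqref{eq:async}.

For (iii), $G_\ve$ satisfies the same inequality with $\lambda/2$ in an $O(\ve)$ neighborhood of $S$, if $\ve$ is small. (Otherwise the claim is trivial.) It points inward on a sphere of radius $C\ve$ about $s^*$, so it has a zero $u^*$ inside. In the given inner product,
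\[
\frac d{dt}|u-u^*|^2\le-\frac{\ve\lambda}2|u-u^*|^2+\frac C\ve|R|^2.
\]
Averaging in time gives $\rms{u-u^*}^2\le C\E$. Now use \eqref{eq:async}, with $\varphi^*=\Xi(u^*)$ for the second choice of $\Xi$ above.
\end{proof}

Part (ii) bounds the power in every fixed frequency band away from zero, including the band in which the neurons fire. Part (iii) applies in a small ellipsoid about any linearly stable equilibrium of the mean field. When $M=N$ it gives, up to the last two terms of $\E$, the variance bound $O(1/N)$ that is commonly used to define an asynchronous state \cite{GS}.

\subsection{Size of the Fluctuations}

The order $1/N$ in \eqref{eq:async} is attained by every admissible solution. Take $\varphi=V^k$, and let $T$ be larger than a few firing periods. By (A1) and Lemma \ref{lem:phase}, each square bracket in \eqref{eq:async} has mean square bounded below by a positive constant. If the $a_i$ are independent random signs, the expected value of the left side of \eqref{eq:async} is $N^{-2}$ times the sum of these mean squares. So some choice of signs makes it at least $c/N$.

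\subsection{Theta Neurons}

The excitatory--inhibitory network of \cite{PE} consists of the neurons
\begin{equation}\label{eq:thetaneuron}
\dot x_i=\pi\big[1-\cos x_i+(1+\cos x_i)I_i\big],\qquad I_i=a^k+\eta_i^k+b^ks^1-c^ks^2,
\end{equation}
which spike at $x_i=\pi$. Regard $x$ as the angle on an attracting unit circle in the plane, with $V=-\sin x$ there. The frequency is $\sqrt I$, so (A1) and (A2) hold on any $S\times\Lambda$ where the inputs are positive. Theorem \ref{thm} applies, and shows that the fluctuations become small as $M$ and $\Delta/\ve$ grow. This fails when $\Delta/\ve$ is small, even for one inhibitory population.

\begin{proposition}\label{prop:sync}
Consider \eqref{eq:s} and \eqref{eq:thetaneuron} with $P=1$, $\mu=1$ and $I_i=2+\eta_i-s$. There is $c_0>0$ such that, if $\ve\le c_0$ and all $|\eta_i|\le c_0\ve$, then any solution with $s(0)=1$ and equal initial phases satisfies $|\Av_ie^{\mathrm ix_i(t)}|\ge\cos(\pi/5)$, for all $t\ge0$ and all $N$.
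\end{proposition}

\begin{proof}
Put $x_i=\pi+2\pi\vartheta_i$ and $Z(\vartheta)=\sin^2\pi\vartheta$. Then $\dot\vartheta_i=1+(1+\eta_i-s)Z(\vartheta_i)$. The variable $\hat s=s-\ve\Av_jf(\vartheta_j)$ is continuous and within $\ve/2$ of $s$, and
\[
d\hat s/dt=\ve(1-s)\big(1+\Av_jZ(\vartheta_j)\big)+O(\ve^2).
\]
It follows that $s=1+O(\ve)$, $d\hat s/dt=O(\ve^2)$ and $\dot\vartheta_i=1+O(\ve)$ at all times. Integrate the phase equation over a unit interval, using
\[
\int_0^1Z(\sigma+\phi)f(\sigma)\,d\sigma=\frac{\sin2\pi\phi}{4\pi}.
\]
When we replace the phases by uniform rotations, the jumps of each $f(\vartheta_j)$ move by $O(\ve)$. Therefore
\[
\vartheta_i(t+1)=\vartheta_i(t)+1+\frac{1-\hat s(t)+\eta_i}2-\frac\ve{4\pi}\Av_j\sin2\pi\big(\vartheta_i(t)-\vartheta_j(t)\big)+O(\ve^2).
\]
Suppose that at time $t$ the phases lie in an interval of length $1/6$. On that interval, the map $\vartheta\mapsto\vartheta-\frac\ve{4\pi}\Av_j\sin2\pi(\vartheta-\vartheta_j)$ has derivative between $0$ and $1-\ve/4$. So the diameter at time $t+1$ is at most $(1-\ve/4)/6+c_0\ve+C\ve^2$, which is at most $1/6$ for small $c_0$. By induction the diameter is at most $1/6$ at integer times, and hence at most $1/5$ at all times.
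\end{proof}

The choice $\eta_i=i\Delta/N$ with $\Delta=c_0\ve$ satisfies (A3) with $M=N$. Thus $\Delta\sim\ve$ is the correct scale for the loss of synchrony.

\section{Discussion}

We have shown that a finite network of tonically firing neurons with slow synapses has a closed macroscopic description, once its heterogeneity is well spread on a scale large compared with $\ve$. The description has one variable per population, and its time-averaged error does not grow with time. The result also clarifies the role of the small heterogeneity in Park and Ermentrout \cite{PE}. Within the class (A1)--(A3), with $M$ large and $\ve$ small, their scaling $\Delta=O(\ve)$ is the only one in which macroscopic spike synchrony can persist. Proposition \ref{prop:sync} is a rigorous instance of their phase model, which builds on the observation of Rubin et al.\ \cite{RRE} that slow coupling acts as weak coupling.

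Earlier derivations of rate equations for general neurons either stop at leading order in $\ve$, as in Ermentrout \cite{Erm}, or assume asynchrony, as in Shriki et al.\ \cite{SHS}. White et al.\ \cite{White} observed in simulations that mild heterogeneity desynchronizes inhibitory networks when the synapses decay slowly. Abbott and van Vreeswijk \cite{AvV} and Neltner et al.\ \cite{Neltner} studied the linear stability of stationary asynchronous states in infinite networks. The phenomenon is therefore expected. What Theorem \ref{thm} adds is a nonlinear bound for finite $N$, for all phases, and along a moving mean field.

The exact reductions in \cite{OA,Laing,MPR,PCP} do not need slow synapses, and they describe synchronized as well as asynchronous states. They rely on sinusoidal or quadratic dynamics and on the limit $N\to\infty$. Devalle et al.\ \cite{DRM} showed that the equations of \cite{MPR} reduce to a classical rate model when the synapses are slow, and Gast et al.\ \cite{Gast} recently treated phase oscillators with arbitrary parameter distributions. Our theorem covers only the asynchronous regime, but it requires neither a special model nor an infinite population.

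The closest rigorous result known to us is that of Dietert \cite{Dietert}. For the continuum Kuramoto model below an explicit coupling strength, he proved that the order parameter is square integrable in time, without assuming that the initial density is close to uniform. His energy method uses the sinusoidal coupling and fixed frequencies. As explained in the review \cite{DF}, continuum results transfer to finite networks only over limited times, and the $N$-dependence of the relevant KAM estimates is left open there. Lemma \ref{lem:sieve} works directly with finitely many oscillators, general response curves and drifting frequencies. Its ingredients are classical: Gallagher's inequality \cite{Gal}, the $TT^*$ argument for oscillatory integrals \cite{Stein}, Young's treatment of Stieltjes integrals \cite{Young}, and dyadic sums of Rademacher--Menshov type. Christ and Kiselev \cite{CK} developed related decompositions to control oscillatory equations for almost every frequency.

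Several limitations remain. The neurons must stay away from the onset of firing, each population has one heterogeneous parameter, and the coupling is all-to-all. We have not verified (A1) and (A2) for a particular conductance-based model, and the constants are not explicit. The time average in \eqref{eq:async} cannot be dropped, since even uncoupled neurons with rationally independent frequencies realign from time to time. Finally, the last two terms of $\E$ do not vanish as $N\to\infty$ with $\ve$ fixed. We therefore obtain a closure to all orders, not an exact one, and we do not claim that the exponent $1/3$ is optimal. It would be interesting to determine the true size of this remainder, and to extend the theory to populations that fall silent during part of a mean field oscillation.

\appendix

\section{Construction of the Modulated Cycles}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:series}]
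We solve \eqref{eq:series} without error terms in formal power series, and then truncate after $\ve^{m+2}$.

Let $\mathcal L=\omega\partial_\theta-\F_\x(\Phi,u,\eta)$ act on $1$-periodic functions. By (A1), the Floquet multiplier $1$ is simple. The kernel of $\mathcal L$ is thus spanned by $\partial_\theta\Phi$, and that of $\mathcal L^*=-\omega\partial_\theta-\F_\x^T$ by $\z$. By the Fredholm alternative, $\mathcal L\xi=b$ is solvable exactly when $\int_0^1\z\cdot b=0$, and $\mathcal L^*\xi=b$ exactly when $\int_0^1\partial_\theta\Phi\cdot b=0$. The solutions orthogonal to the kernels depend smoothly on $(u,\eta)$.

Write $\Phi_\ve=\sum\ve^j\Phi_j$ and $\omega_\ve=\sum\ve^j\omega_j$, where $j$ now denotes the order. At order $j\ge1$ the equation $D\Phi_\ve=\F(\Phi_\ve,u,\eta)$ reads
\[
\mathcal L\Phi_j+\omega_j\,\partial_\theta\Phi=b_j.
\]
Because $G_\ve$ appears in $D$ with a factor $\ve$, the function $b_j$ involves only coefficients of order less than $j$, from all the populations. We set $\omega_j=\int_0^1\z\cdot b_j$ and solve for $\Phi_j$. Since $\nabla V\cdot\partial_\theta\Phi\ne0$ at $\theta=0$, there is a unique multiple of $\partial_\theta\Phi$ that can be added to $\Phi_j$ to make $V(\Phi_\ve(0,u,\eta))$ vanish at order $j$.

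Now let $\mathbf w=\partial_\theta\Phi_\ve$. Since $D$ commutes with $\partial_\theta$, we have $D\mathbf w=\F_\x(\Phi_\ve,u,\eta)\mathbf w$. For any series $\tilde\z$, with defect $\mathbf d=D\tilde\z+\F_\x(\Phi_\ve,u,\eta)^T\tilde\z$, it follows that
\begin{equation}\label{eq:pair}
D(\tilde\z\cdot\mathbf w)=\mathbf d\cdot\mathbf w.
\end{equation}
Suppose that $\mathbf d=O(\ve^j)$ and $\tilde\z\cdot\mathbf w=1+O(\ve^j)$, as is true for $j=1$ and $\tilde\z=\z$. The mean over $\theta$ of the left side of \eqref{eq:pair} is $\ve G_\ve\cdot\nabla_u\int_0^1\tilde\z\cdot\mathbf w\,d\theta=O(\ve^{j+1})$. So the coefficient $\mathbf d_j$ is orthogonal to $\partial_\theta\Phi$, and we can solve $\mathcal L^*\xi=\mathbf d_j$. Adding $\ve^j\xi$ to $\tilde\z$ makes the defect $O(\ve^{j+1})$. Then $\tilde\z\cdot\mathbf w=1+\ve^j\alpha+O(\ve^{j+1})$, and \eqref{eq:pair} shows that $\partial_\theta\alpha=0$. Subtracting $\ve^j\alpha\z$ restores the normalization at order $j$, and leaves the defect $O(\ve^{j+1})$. This completes the induction.

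The numbers $\eta_i$ enter only through averages of smooth functions over points of $\Lambda$. The bounds on the coefficients and on the truncation errors are therefore uniform in $N$ and the $\eta_i$.
\end{proof}

\end{document}
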